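# The HJ-sampler with uniformly elliptic state-dependent noise: the worst-case Wasserstein error constant is exponential in the dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The HJ-sampler of Meng, Zou, Darbon and Karniadakis samples the initial state of an SDE given its terminal state. If the diffusion matrix $D$ does not depend on the state, and the drift and computed control are Lipschitz, a control error $\delta$ in $L^2$ causes a mean squared Wasserstein error $O(\delta^2)$, uniformly in the dimension $n$. The extension to state-dependent $D$ was left open. We show that no dimension-free extension exists. For large $n$, we construct a driftless SDE whose time-dependent diffusion matrix is divergence free and close to the identity, and whose marginals are exactly those of Brownian motion with the same prior. A Lipschitz control with error at most $\delta$ then has squared error of order at least $n\min\{\delta,e^{cn}\delta^2\}$ on a fixed fraction of the observations. We also prove the upper bound $Cn\min\{\delta,e^{Cn}\delta^2\}$ on the mean squared error for $\delta\le1$. It assumes that $D$ is uniformly elliptic and that the divergence-form drift of the sampler is Lipschitz up to a term of size $O(\sqrt n)$. Its constants involve no further bounds on derivatives of $D$.

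## 1 Introduction

Many Bayesian inverse problems ask for the past of a stochastic system given one later observation. The HJ-sampler [15] solves such problems in two steps. It first computes a control from a viscous Hamilton–Jacobi (HJ) equation, for instance by score matching. It then runs a controlled SDE from the observation. Unlike in generative modeling, the noise is dictated by the system under study, and it often depends on the state.

Appendix C.3 of [15] adapts an argument of Kwon, Fan and Lee [13] to bound the Wasserstein error of the posterior by the error of the control. The bound is linear, and its constant does not depend on the dimension. It requires the diffusion matrix $D$ to be a function of time alone. The authors observe that one term loses its sign when $D$ depends on the state, and they leave open whether the estimate can be extended.

In this work, we determine how much of the estimate survives under uniform ellipticity and a mild condition on the drift. A linear estimate still holds, but its best constant is $e^{\Theta(n)}$. Unless the control error $\delta$ is exponentially small, the worst-case Wasserstein error is of order $\sqrt{n\delta}$.

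The lower bound rests on a feature of high dimension. A small change in the noise moves the squared norm of a block of coordinates at a speed proportional to $n$. We use this to stir two such norms by an incompressible planar flow. The stirring leaves every marginal unchanged, but it splits the posterior into two parts separated by an exponentially thin bottleneck.

The closest earlier results known to us are upper bounds. Recent refinements of score-error estimates [7, 10] concern standard diffusion models. For state-dependent noise, the term in question can be bounded using regularity of $D$, by synchronous coupling or as in [1]. Transport inequalities for SDEs with irregular drift, such as [17], also use bounds on derivatives of the diffusion coefficient. These results do not show that any loss with the dimension is necessary. Martingales with Brownian marginals are known as fake Brownian motions [11], and marginals need not determine a martingale diffusion in dimension two or higher [16]. Our construction exploits this freedom quantitatively.

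Section 2 states the results. Section 3 constructs the examples, and Section 4 gives the upper bound. Section 5 discusses limitations. The longer computations are in the appendices.

## 2 The error estimate: from control error to posterior error

We normalize the noise level and time horizon to one and consider
$$dY_t=b(Y_t,t)\,dt+D(Y_t,t)^{1/2}dW_t,\qquad Y_0\sim P_{prior},$$
in $\mathbb R^n$. Let $\mu_t$ be the density of $Y_t$. The solution of the HJ equation is $S(x,\tau)=\log\mu_{1-\tau}(x)$. Given an approximation $\alpha$ of $\nabla S$ and an observation $y$, the HJ-sampler runs
$$dZ_\tau=(D\alpha-b+\nabla\!\cdot\! D)\,d\tau+D^{1/2}dW_\tau,\qquad Z_0=y,\tag{1}$$
with $b$ and $D$ evaluated at time $1-\tau$.

Throughout, coefficients are smooth in $x$ and piecewise smooth in time. The matrix $D$ is uniformly elliptic with bounded spatial derivatives, and both SDEs have Lipschitz drifts. These assumptions are qualitative: constants depend only on the bounds stated explicitly.

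Let $\rho_y^\alpha$ be the law of $Z_1$. By time reversal [12, 15], $\rho_y:=\rho_y^{\nabla S}$ is the posterior law of $Y_0$ given $Y_1=y$. Define the loss and the error by
$$\mathcal J(\alpha)=\int_0^1\mathbb E|\alpha-\nabla S|^2(Y_{1-\tau},\tau)\,d\tau,\qquad 
\mathcal E(\alpha)=\int W_2^2(\rho_y,\rho_y^\alpha)\,\mu_1(y)\,dy .$$
Suppose $D=D(t)\le\Lambda I$, and $b,\alpha$ have Lipschitz constants $L_b,L_\alpha$. Then the estimate of [15] and the Cauchy–Schwarz inequality give
$$\mathcal E(\alpha)\le\Lambda^2e^{2(L_b+\Lambda L_\alpha)}\mathcal J(\alpha).\tag{2}$$

### 2.1 Lower bounds

Here and in Section 3 and Appendix A, $c$ and $C$ are positive absolute constants, and subscripts indicate further dependence. Matrices and derivatives are measured in operator norm.

**Theorem 2.1.** There is an absolute constant $L_0$ with the following property. For $\eta\in(0,1/2]$ and $n\ge n_0(\eta)$, there are a prior, a vector field $\zeta$, and a model with
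$$b=0,\qquad\nabla\!\cdot\! D=0,\qquad\|D-I\|\le\eta,\tag{3}$$
such that:

1. $\mu_t=P_{prior}*\mathcal N(0,tI)$ for all $t\in[0,1]$.
2. For $\delta\in(0,1]$, the control $\alpha_\delta=\nabla S+\delta\zeta$ is $L_0$-Lipschitz in $x$, with $|(D-I)\alpha_\delta|\le L_0\sqrt n$ and $\mathcal J(\alpha_\delta)\le\delta^2$.
3. For all $y$ in a set of $\mu_1$-probability at least $c_\eta$, and all $\delta\in(0,c_\eta]$,
$$W_2^2(\rho_y,\rho_y^{\alpha_\delta})\ge c_\eta\, n\min\{\delta,\ e^{c\eta^2n}\delta^2\}.$$

If $\eta^2n$ is replaced by $\eta\sqrt n$, one can also require $\|\nabla_x^kD\|\le C_{k,\eta}$ for every $k$.

**Remark 2.1 (What the first step can see).** This model has the same marginals, HJ solution and loss $\mathcal J$ as the model with $D=I$. For $D=I$, the same control has error $\mathcal E\le C\delta^2$ by (2). No quantity computed from the marginals can therefore detect the instability.

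In Theorem 2.1, $\alpha_\delta$ is Lipschitz uniformly in $n$, but the product $D\alpha_\delta$ is not. The next result shows that assuming this as well does not rescue (2). The diffusion term alone forces an exponential constant.

**Theorem 2.2.** For $\eta\in(0,1/2]$ and $n\ge n_0(\eta)$, there are a model satisfying (3), an isotropic Gaussian prior, and a control $\alpha$ with $D\alpha=\alpha$, $|\alpha|\le1$ and $\|\nabla_x\alpha\|\le1$, such that
$$\mathcal E(\alpha)\ge e^{c\eta^2n}\mathcal J(\alpha)>0 .$$

### 2.2 The upper bound

The generator of (1) is $\frac12\nabla\cdot(D\nabla)+\beta\cdot\nabla$, where $\beta=D\alpha-b+\frac12\nabla\!\cdot\! D$. Let $\mathcal C_n(\Lambda)$ be the class of priors, models and controls for which
$$\Lambda^{-1}I\le D\le\Lambda I,\qquad\beta=\beta_0+\beta_1,\quad\|\nabla_x\beta_0\|\le\Lambda,\quad|\beta_1|\le\Lambda\sqrt n .$$
For example, the condition on $\beta$ holds for some $\Lambda$ if $b$ and $\nabla\!\cdot\! D$ are Lipschitz and $\alpha$ is bounded, as the tanh networks of [15] are.

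**Theorem 2.3.** On $\mathcal C_n(\Lambda)$, with $C$ depending only on $\Lambda$,
$$\mathcal E\le\min\big\{e^{Cn}\mathcal J,\ Cn(\sqrt{\mathcal J}+\mathcal J)\big\}.$$

The examples of Theorem 2.1 belong to $\mathcal C_n(\Lambda)$ for $\Lambda\ge\max\{2,L_0\}$, with $\beta_0=\alpha_\delta$. Taking $\eta=1/2$, and replacing $\delta$ by $\min\{\delta,c_\eta\}$ in the lower bound, gives the worst-case error.

**Corollary 2.4.** For $\Lambda\ge\max\{2,L_0\}$, $n\ge n_0$ and $\delta\in(0,1]$,
$$c\,n\min\{\delta,e^{cn}\delta^2\}\ \le\sup_{\mathcal C_n(\Lambda),\ \mathcal J\le\delta^2}\mathcal E\ \le\ C_\Lambda n\min\{\delta,e^{C_\Lambda n}\delta^2\}.$$

## 3 The examples: stirring without changing the marginals

We take $n=2m$ large. For odd $n$, append an independent Brownian coordinate with a Gaussian prior. Write $x=(u,v)\in\mathbb R^m\times\mathbb R^m$, $p=|u|^2$ and $q=|v|^2$.

### 3.1 Divergence-free diffusion matrices

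For a function $a(p,q)$, set
$$E_u[a]=aI+\frac{2\,\partial_pa}{m-1}\,(pI-uu^T).$$
Since $\nabla_u\cdot(pI-uu^T)=-(m-1)u$ and $(pI-uu^T)u=0$, we have
$$\nabla_u\cdot E_u[a]=0,\qquad E_u[a]u=au,\qquad\operatorname{Tr}E_u[a]=ma+2p\,\partial_pa.\tag{4}$$
Define $E_v[a]$ symmetrically. Then, for any $a_1,a_2$, the matrix
$$D=I+\operatorname{diag}(E_u[a_1],E_v[a_2])\tag{5}$$
is divergence free.

### 3.2 A prior whose marginals can be preserved

Let
$$g_t(p)=\frac19\int_{1+t}^{10+t}(2\pi s)^{-m/2}e^{-p/(2s)}ds,\qquad\bar\mu_t(x)=g_t(p)g_t(q).$$
Thus $\bar\mu_0$ is a mixture of Gaussians and $\partial_t\bar\mu=\frac12\Delta\bar\mu$.

The score of $\bar\mu_t$ is Lipschitz with an absolute constant. To see this, let $z=1/s$ have density proportional to $z^{m/2-2}e^{-zp/2}$ on $[\frac1{10+t},\frac1{1+t}]$. Then
$$\nabla_u\log g_t=-\mathbb E[z]\,u,\qquad\nabla_u^2\log g_t=-\mathbb E[z]\,I+\operatorname{Var}(z)\,uu^T.$$
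Strong log-concavity gives $\operatorname{Var}(z)\le(m/2-2)^{-1}$, which suffices for $p\le22m$. For $p>22m$, the logarithmic derivative of the density is at most $-p/4$. Comparison with an exponential law then gives $\operatorname{Var}(z)\le32/p^2$.

Extending the integral defining $g_t$ to $(0,\infty)$ gives $G(p)=c_mp^{1-m/2}$. Put $F_0=g_t/G$ and $F_1=g_t'/G'$. A change of variables shows that $F_0(p)$ and $F_1(p)$ are the probabilities that $\chi^2_{m-2}$ and $\chi^2_m$, respectively, lie in $[\frac p{10+t},\frac p{1+t}]$. Hence, for $p\in[3m,7m]$, both equal $1+O(e^{-cm})$, and their derivatives of order $k\ge1$ are $O_k(e^{-cm})$. Moreover,
$$\nabla_u\log g_t=-(m-2)\frac{F_1(p)}{F_0(p)}\frac up,\tag{6}$$
and $p$ has density $F_0(p)/(9(m-2))$ under $\bar\mu_t$.

For $D$ as in (5), the identities (4) show that $\nabla\cdot((D-I)\nabla\bar\mu_t)$ is a constant multiple of
$$(pq)^{1-m/2}\Big[\partial_p\big(a_1F_1(p)F_0(q)\big)+\partial_q\big(a_2F_0(p)F_1(q)\big)\Big].$$
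This vanishes whenever, for a stream function $\Psi$ and a sign $\varsigma$,
$$a_1=\frac{\varsigma\,\partial_q\Psi}{F_1(p)F_0(q)},\qquad a_2=-\frac{\varsigma\,\partial_p\Psi}{F_0(p)F_1(q)}.\tag{7}$$
In that case $\bar\mu_t$ solves the Fokker–Planck equation for $b=0$ and this $D$. By uniqueness, the prior $\bar\mu_0$ gives $\mu_t=\bar\mu_t$.

### 3.3 A flow in three stages

We treat two cases together.

- **Case A**, for Theorem 2.1: $\varsigma=-1$, and the reference control is $\alpha_0=\nabla\log\bar\mu_{1-\tau}$.
- **Case B**, for Theorem 2.2: $\varsigma=+1$, $\alpha_0=0$, and $F_0,F_1$ are replaced by $1$ in (7).

We use the moving coordinates $P=p-\bar p_\tau$ and $Q=q-\bar p_\tau$, where $\bar p_\tau=m(5+\varsigma\tau)$. Choose, in this order, large absolute constants $C_1,C_2$ and a small absolute constant $\varepsilon$. Set
$$\bar\eta=\eta/C_1,\quad\tau_1=\varepsilon\eta^2,\quad\tau_2=\varepsilon\tau_1,\quad\tau_3=\tau_1+\tau_2,\quad\Xi=10\sqrt{20\tau_1m}.$$
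Fix a width $w\in[C_2/\bar\eta,\sqrt m]$ and put $\lambda=\bar\eta m/w$.

Let $\omega:\mathbb R\to[0,1]$ be smooth, supported in $[-1,1]$, and equal to one on $[-\frac12,\frac12]$. Let $\phi$ be smooth, odd and nondecreasing, with $\phi(s)=s$ on $[-1,1]$ and $\phi=2$ on $[3,\infty)$. Define
$$\Psi=\bar\eta\,\omega(P/m)\,\omega(Q/m)\,[h_1(Q)-h_2(P)],$$
where $h_1(0)=h_2(0)=0$ and the derivatives are as follows.

| Stage | Time | $h_1'(Q)$ | $h_2'(P)$ |
|---|---|---|---|
| Free diffusion | $[0,\tau_1)$ | $0$ | $0$ |
| Shear | $[\tau_1,\tau_3)$ | $\sin(Q/\Xi)$ | $0$ |
| Saddle | $[\tau_3,1]$ | $\phi(Q/w)$ | $\phi(P/w)$ |

Define $D$ by (5) and (7). The first and second derivatives of $\Psi$ in $(p,q)$ are $O(\bar\eta)$, and $p,q\in[3m,7m]$ on its support. Hence $\|D-I\|\le\eta$ if $C_1$ is large.

The control error acts only in the first stage:
$$\zeta=\mathbf 1_{\{\tau<\tau_1\}}\,\omega\Big(\frac P{\tau_1m}\Big)\,\omega\Big(\frac Q{\tau_1m}\Big)\Big(0,\frac v{|v|}\Big),\qquad\alpha_\delta=\alpha_0+\delta\zeta.$$
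For large $m$, we have $|\zeta|\le1$ and $\|\nabla_x\zeta\|\le1$. Finally, let $\Sigma$ be the set of observations whose coordinates at $\tau=0$ satisfy
$$|P|,|Q|\le\varepsilon\bar\eta\tau_2m,\qquad\operatorname{dist}(Q/\Xi,\,2\pi\mathbb Z)\le\varepsilon .$$

The first stage produces a random sign, which the control error biases. The shear turns that sign into a large displacement. The saddle then empties the region between the two outcomes. Appendix A proves the resulting estimate.

**Proposition 3.1.** There is an absolute constant $c_0>0$, independent of $\varepsilon$, such that in both cases, for $m\ge m_0(\eta)$, $y\in\Sigma$ and $0<\delta\le c_\eta$,
$$W_2^2(\rho_y^{\alpha_0},\rho_y^{\alpha_\delta})\ge c_\eta\,m\min\{\delta,e^{c_0\lambda}\delta^2\}.$$
In Case B, this remains true when $D-I$ and $\zeta$ are extended with period $10\sqrt m$ in each coordinate.

### 3.4 The first case: a fixed fraction of observations

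*Proof of Theorem 2.1.* Use Case A with prior $\bar\mu_0$. Section 3.2 gives the first assertion, the identity $\alpha_0=\nabla S$, and the Lipschitz bound. On the support of $D-I$ we have $|\alpha_\delta|\le|x|+1\le C\sqrt n$. Also $\mathcal J(\alpha_\delta)\le\delta^2$, since $|\zeta|\le1$.

Under $\mu_1$, the variables $p$ and $q$ are independent, with densities of order $1/m$ on $[3m,7m]$. Since $\Xi=o(m)$, it follows that $\mu_1(\Sigma)\ge c_\eta$. Apply Proposition 3.1 with $w=C_2/\bar\eta$, for which $\lambda\ge c\eta^2n$.

For the last statement, take $w=\sqrt m$, so that $\lambda\ge c\eta\sqrt n$. The derivatives of $a_i$ of order $k$ in $(p,q)$ are now $O_{k,\eta}(m^{-k/2})$. On their support, $|\nabla p|$ and $|\nabla q|$ are $O(\sqrt m)$, and the Hessians of $p,q$ have norm $2$. The chain rule gives $\|\nabla_x^kD\|\le C_{k,\eta}$. ∎

### 3.5 The second case: a sampler with almost no drift

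*Proof of Theorem 2.2.* Use the periodic version of Case B, with $w=C_2/\bar\eta$ and $\delta=e^{-c_0\lambda}$. Let $\alpha=\delta\zeta$. Since $D=I$ in the first stage, $D\alpha=\alpha$.

Within one period, $\zeta$ is supported in $\Omega=\{p,q\le m(5+2\tau_1)\}$. The set $\Sigma$ contains $\{|p-5m|\le1,\ |q-5m|\le1\}$, whose volume is at least a fixed fraction of that of $\{p,q\le5m\}$. Therefore
$$|\Omega|/|\Sigma|\le Ce^{\tau_1m}\le Ce^{c_0\lambda/2},$$
where the last inequality holds for small $\varepsilon$.

Take the prior $\mathcal N(0,s^2I)$ and let $s\to\infty$ with everything else fixed. The projection of $Y$ to the torus preserves the uniform law. Hence the projected law of $Y_t$ tends to the uniform law in total variation, uniformly in $t$.

The differential entropy of $\mu_t$ increases at rate $\frac12\int\nabla\log\mu_t\cdot D\nabla\log\mu_t\,d\mu_t$. Since $\operatorname{Cov}(Y_1)\le(s^2+2)I$ and Gaussians maximize entropy,
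$$\mathcal J(0)\le2n\log(1+2/s^2)\to0 .$$
Theorem 2.3, whose proof is independent of this section, gives $\mathcal E(0)\to0$. The triangle inequality and Proposition 3.1 now yield
$$\liminf_{s\to\infty}\frac{\mathcal E(\alpha)}{\mathcal J(\alpha)}\ge c_\eta\,m\,e^{c_0\lambda}\frac{|\Sigma|}{|\Omega|}\ge c_\eta\,m\,e^{c_0\lambda/2}.$$
A sufficiently large $s$ completes the proof. ∎

## 4 The upper bound: Gaussian estimates with explicit dimension dependence

Two propositions are needed. The first is Aronson's estimate [2], with constants that are only singly exponential in $n$. The second turns such an estimate into a transport inequality without losing this dependence. They are proved in Appendices B and C. We write $k(s,x;t,z)$ for transition densities.

**Proposition 4.1.** Let $X$ have generator $\nabla\cdot(A\nabla)+\tilde\beta\cdot\nabla$, where $A$ is symmetric, $\Lambda^{-1}I\le A\le\Lambda I$ and $|\tilde\beta|\le\Lambda\sqrt n$. There is $H=H(\Lambda)\ge2$ such that, for $\tau\in(0,1]$,
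$$e^{-Hn-H|x-z|^2/\tau}\le\tau^{n/2}k(1-\tau,x;1,z)\le e^{Hn-|x-z|^2/(H\tau)}.\tag{8}$$

**Proposition 4.2.** Let $X$ be as in Proposition 4.1, started at a point, and let $\rho$ be the law of $X_1$. For every probability measure $\nu$,
$$W_2^2(\nu,\rho)\le e^{C_Hn}\,\mathrm{KL}(\nu\,|\,\rho).$$

*Proof of Theorem 2.3.* We first remove the Lipschitz part of the drift. Let $\bar\beta_0(x)=\mathbb E\beta_0(x+N)$, with $N\sim\mathcal N(0,I)$. Then $\bar\beta_1=\beta-\bar\beta_0$ is bounded by $2\Lambda\sqrt n$. For a unit vector $\xi$, Gaussian integration by parts gives
$$|\partial_\xi\nabla\cdot\bar\beta_0(x)|=|\mathbb E[\partial_\xi\beta_0(x+N)\cdot N]|\le\Lambda\sqrt n.$$
Let $\Theta_\tau$ be the flow of $\bar\beta_0$ from time $\tau$ to time $1$. The singular values of $\nabla\Theta_\tau$ lie in $[e^{-\Lambda},e^\Lambda]$. Liouville's formula gives $|\nabla\log\det\nabla\Theta_\tau|\le\Lambda e^\Lambda\sqrt n$.

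The process $X_\tau=\Theta_\tau(Z_\tau)$ has $X_1=Z_1$. By a change of variables, its coefficients at $\Theta_\tau(x)$ are
$$A=\tfrac12\nabla\Theta\,D\,\nabla\Theta^T,\qquad\tilde\beta=\nabla\Theta\,\big(\bar\beta_1-\tfrac12D\nabla\log\det\nabla\Theta\big).$$
Thus both propositions apply to $\rho_y^\alpha$, with constants depending only on $\Lambda$.

Girsanov's theorem and data processing give the standard bound
$$\int\mathrm{KL}(\rho_y\,|\,\rho_y^\alpha)\,\mu_1(y)\,dy\le\tfrac\Lambda2\,\mathcal J(\alpha).\tag{9}$$
Together with Proposition 4.2, this proves $\mathcal E\le e^{Cn}\mathcal J$.

For the other bound, [3, Corollary 2.3] implies that, for any probability measures $\nu,\rho$, any $a>0$ and any $x_0$,
$$W_2^2(\nu,\rho)\le\frac8a\Big(\frac32+\log\int e^{a|x-x_0|^2}d\rho\Big)\Big(\mathrm{KL}(\nu|\rho)+\sqrt{\mathrm{KL}(\nu|\rho)}\Big).$$
Take $\rho=\rho_y^\alpha$, $x_0=\Theta_0(y)$ and $a=1/(2H)$. By (8), the prefactor is at most $Cn$. Now use (9) and Jensen's inequality. ∎

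## 5 Summary

The linear error estimate of [15], in its mean-square form (2), extends to state-dependent noise in the class $\mathcal C_n(\Lambda)$. Its independence of the dimension does not, even when $D$ is close to the identity and the marginals are Brownian. For $e^{-cn}\le\delta\le1$, the worst-case mean squared error is of order $n\delta$.

Some questions remain. Our examples depend on time. When the derivatives of $D$ are also bounded uniformly in $n$, we only place the best constant between $e^{c\sqrt n}$ and $e^{Cn}$. The upper bound does not capture the factor $\eta^2$ in the exponent. Finally, Theorem 2.2 uses rare observations, and we do not know whether they can be made typical while the drift of (1) stays uniformly Lipschitz.

## Appendix A. Computational details for Proposition 3.1

Run (1) with control $\alpha_0$ from $y\in\Sigma$. All $o(1)$ terms below refer to $m\to\infty$ and are uniform in $y$ and $w$. Call $\{|P|,|Q|\le m/2\}$ the core. There $\partial_p\partial_q\Psi=0$. By Itô's formula, (4) and (6), the drift of $p$ in the core is $\varsigma m(1+a_1)+O(1)$, and similarly for $q$. Hence, until the process leaves the core,
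$$dP=[\bar\eta m\,h_1'(Q)+O(1)]\,d\tau+dM^P,\qquad dQ=[\bar\eta m\,h_2'(P)+O(1)]\,d\tau+dM^Q.\tag{10}$$
The martingales $M^P,M^Q$ are orthogonal. Their quadratic variation rates, $4p(1+a_1)$ and $4q(1+a_2)$, lie in $[6m,42m]$. We stop them on exit from the core.

By the exponential martingale inequality, both stay below $10^{-5}\bar\eta m$ in absolute value, except with probability $4e^{-c\eta^2m}$. On this event the process never leaves the core and, for small $\varepsilon$,
$$|P_{\tau_3}|,\ |Q_{\tau_3}|\le10^{-4}\bar\eta m.\tag{11}$$
Put $R=P+Q$ and $R_*=\bar\eta m/1600$.

### A.1 The saddle empties the gap

We claim that
$$\mathbb P(|R_1|\le R_*)\le e^{-c_0\lambda}.\tag{12}$$
In the third stage, let $r=(P+Q)/w$, $d=(P-Q)/w$ and $\phi_\pm=\phi(P/w)\pm\phi(Q/w)$. Set $\vartheta=84m/w^2$ and $\ell^2=\vartheta/\lambda\le84/C_2$.

The drifts of $r$ and $d$ are $\lambda\phi_+$ and $-\lambda\phi_-$, up to errors of size at most $\vartheta$. Their common quadratic variation rate $\vartheta'$ lies in $[\vartheta/7,\vartheta]$. Since $\phi$ is odd and nondecreasing, $r\phi_+\ge0$ and $d\phi_-\ge0$. Define
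$$V=\tfrac14\log(\ell^2+r^2)+\sqrt{1+r^2}-\sqrt{1+d^2},\qquad s=\frac{r^2}{\ell^2+r^2}.$$
Apply Itô's formula, bounding the quadratic variation of $V$ by twice that of the logarithmic term plus twice that of the rest. The drift of $V$, minus half its quadratic variation rate, is then at least $T_1+T_2+T_3-C\ell\lambda$, where
$$T_1=\frac{\lambda r\phi_+}{2(\ell^2+r^2)},\qquad T_2=\frac{\vartheta'(1-3s)(1-s)}{4\ell^2},\qquad T_3=\frac{\lambda r\phi_+}{\sqrt{1+r^2}}+\frac{\lambda d\phi_-}{\sqrt{1+d^2}}.$$
We always have $T_1,T_3\ge0$ and $T_2\ge-\lambda/12$. There are three cases.

- If $\max(|P|,|Q|)\ge w$, then either $|r|,|\phi_+|\ge1$ or $|d|,|\phi_-|\ge1$, according to the sign of $PQ$. Hence $T_3\ge\lambda/2$.
- If $\max(|P|,|Q|)<w$ and $s\ge1/4$, then $\phi_+=r$ and $T_1\ge\lambda/8$.
- If $s<1/4$, then $T_2\ge\lambda/150$.

For large $C_2$, it follows that $\exp(-V+\lambda\tau/200)$, stopped on exit from the core, is a supermartingale on $[\tau_3,1]$.

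Since $|\log\ell|=O(\log m)=o(\lambda)$, (11) implies $V_{\tau_3}\ge-\lambda/1600$. Since $V\le2|r|$, the event $|R_1|\le R_*$ implies $V_1\le\lambda/800$. As $\tau_3\le1/2$, Markov's inequality bounds the probability in (12) by $e^{-\lambda/1600}+4e^{-c\eta^2m}$. This proves (12), because $\lambda\le\eta^2m$. The constant $c_0$ does not depend on $\varepsilon$.

### A.2 The first stage decides the side

Let $B=\int(0,v/|v|)\cdot dW$, which is a Brownian motion. Put $N=B_{\tau_1}/\sqrt{\tau_1}$ and $M=\int_0^{\tau_1}\zeta\cdot dW$.

With probability $1-o(1)$, we have $|P|,|Q|\le\tau_1m/2$ throughout the first stage. Thus $M-\sqrt{\tau_1}N\to0$ in $L^2$. While these bounds hold, $dM^Q=\sqrt{20m}\,(1+O(\tau_1))\,dB$. The drift of $Q$ is $O(1)$ in the first two stages. By Doob's inequality, with probability at least $0.99$,
$$\sup_{\tau_1\le\tau\le\tau_3}\Big|\frac{Q_\tau-Q_0}\Xi-\frac N{10}\Big|\le C\sqrt\varepsilon .$$

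Take $\varepsilon$ so small that $\varepsilon+C\sqrt\varepsilon\le5\cdot10^{-4}$ and $\varepsilon\le10^{-5}$. With probability greater than $0.991$, we also have $0.01\le|N|\le10$. When both events occur, $\sin(Q/\Xi)$ has the sign of $N$ and modulus at least $4\cdot10^{-4}$ throughout the shear. The martingales in (10) are $O(\sqrt m)$ in probability. Outside a further event of probability $o(1)$, therefore,
$$\operatorname{sign}(N)\,R_{\tau_3}\ge10^{-4}\bar\eta\tau_2m.$$
In the third stage, the drift of $R$ has the sign of $R$, up to $O(1)$. A later change of sign thus has probability $o(1)$. Altogether,
$$\mathbb P(\operatorname{sign}R_1\ne\operatorname{sign}N)\le0.02.\tag{13}$$

### A.3 The cost of crossing the gap

Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Set $f(x)=\psi((|x|^2-2\bar p_1)/R_*)$, so that $f(Z_1)=\psi(R_1/R_*)$. By (12), (13) and Cauchy–Schwarz,
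$$\mathbb E[f(Z_1)N]\ge\mathbb EN^+-\sqrt{0.03}>1/5.$$
Hence $\mathbb E[f(Z_1)M]\ge\sqrt{\tau_1}/6$ for large $m$.

The path law with control $\alpha_\delta$ has density $\exp(\delta M-\delta^2\langle M\rangle/2)$ relative to that with control $\alpha_0$. Since $\langle M\rangle\le1$, this density is $1+\delta M+O(\delta^2)$ in $L^2$. For $\delta\le c_\eta$, we obtain
$$\int f\,d(\rho_y^{\alpha_\delta}-\rho_y^{\alpha_0})\ge c_\eta\delta.$$

Let $\mathsf w=W_2(\rho_y^{\alpha_0},\rho_y^{\alpha_\delta})$. Taylor's formula along an optimal coupling bounds the left side by
$$\|\nabla f\|_{L^2(\rho_y^{\alpha_0})}\mathsf w+\tfrac12\|\nabla^2f\|_\infty\mathsf w^2\le C_\eta\Big(e^{-c_0\lambda/2}\frac{\mathsf w}{\sqrt m}+\frac{\mathsf w^2}m\Big),$$
where we used (12). One of the last two terms is at least $c_\eta\delta$, which proves the estimate.

Outside the core, we used only that $D=I$ in the first stage and $|\zeta|\le1$. The periodic version therefore has the same proof. ∎

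## Appendix B. Computational details for Proposition 4.1

Constants here depend only on $\Lambda$. By parabolic scaling we take $\tau=1$. By mollification we may assume that all derivatives of the coefficients are bounded.

### B.1 The upper estimate

We use Davies' method [6] and track the dimension. Let $U\ge0$ solve the forward equation, or the time-reversed backward equation, with compactly supported smooth data. For $\xi\in\mathbb R^n$, the function $F=e^{\xi\cdot x}U$ solves
$$\partial_tF=\nabla\cdot(A\nabla F+b_1F)+b_2\cdot\nabla F+b_3F,\qquad|b_1|^2+|b_2|^2+|b_3|\le C(n+|\xi|^2).$$
For $r=r(t)\ge2$, put $g=F^r/\int F^r$ and $\mathcal I=\int|\nabla\log F|^2g$. Integration by parts and Young's inequality give
$$\frac d{dt}\log\|F\|_r\le\frac{r'}{r^2}\int g\log g-cr\mathcal I+Cr(n+|\xi|^2).$$
The Euclidean logarithmic Sobolev inequality implies $\int g\log g\le sr^2\mathcal I+\frac n2\log\frac1s$ for every $s>0$.

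Take $r=2(1-2t)^{-1/2}$, so that $r'=r^3/4$, and take $s=4c/r^2$. The terms in $\mathcal I$ cancel. Both $\int_0^{1/2}r\,dt$ and $\int_2^\infty r^{-2}\log r\,dr$ are finite, so
$$\|F(\tfrac12)\|_\infty\le e^{C(n+|\xi|^2)}\|F(0)\|_2.$$
Duality gives the same bound from $L^1$ to $L^2$. Composing over the two half intervals yields $k(0,x;1,z)\le e^{C(n+|\xi|^2)-\xi\cdot(z-x)}$. Optimizing in $\xi$ proves the upper estimate.

### B.2 The lower estimate

We follow Nash's scheme, as presented in [8], but replace its Poincaré step by a variable exponent, as in reverse hypercontractivity [4]. This keeps the loss singly exponential.

First let $\tilde\beta=0$, and place the origin at $(x+z)/2$. Let $\gamma=\mathcal N(0,I)$ and $U=k(0,x;t,\cdot)+\iota$, with $\iota>0$. Let $r(t)$ decrease linearly from $1/(16\Lambda)$ at $t=1/4$ to $0$ at $t=1/2$. Set
$$\Phi(t)=\frac1r\log\int U^rd\gamma .$$
Let $\pi$ be the probability measure proportional to $U^r\gamma$, and let $\mathcal I=\int|\nabla\log U|^2d\pi$. The Gaussian logarithmic Sobolev inequality gives $\mathrm{KL}(\pi|\gamma)\le r^2\mathcal I/2$. The variational formula for entropy, applied to $|y|^2/4$, then gives $\int|y|^2d\pi\le2r^2\mathcal I+2n$. Consequently,
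$$\begin{aligned}\Phi'&=\frac{r'}{r^2}\mathrm{KL}(\pi|\gamma)+\int A\nabla\log U\cdot\big((1-r)\nabla\log U+y\big)\,d\pi(y)\\&\ge-\frac{\mathcal I}{8\Lambda}+\frac{\mathcal I}{4\Lambda}-\Lambda(2r^2\mathcal I+2n)\ \ge\ -2\Lambda n.\end{aligned}$$

By the upper estimate, $k(0,x;\frac14,\cdot)$ is at most $e^{Cn}$ and has half its mass in $B(x,C\sqrt n)$. Hence $\Phi(\frac14)\ge-C(n+|x|^2)$, and so
$$\int\log U(\tfrac12)\,d\gamma=\Phi(\tfrac12)\ge-C(n+|x|^2).$$
The same argument applies to $k(1-t,\cdot\,;1,z)$, which is also a probability density when $\tilde\beta=0$. Using Chapman–Kolmogorov and Jensen's inequality, and letting $\iota\to0$, we get
$$k(0,x;1,z)\ge\int k(0,x;\tfrac12,y)\,k(\tfrac12,y;1,z)\,d\gamma(y)\ge e^{-C(n+|x-z|^2)}.$$

Finally, let $k^0$ and $k^\pm$ correspond to the drifts $0$ and $\pm\tilde\beta$. The product of the two Girsanov densities is at least $e^{-Cn}$. Cauchy–Schwarz therefore gives $(k^0)^2\le e^{Cn}k^+k^-$. Since $k^-\le e^{Cn}$, the lower estimate follows for $k^+$. ∎

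## Appendix C. Computational details for Proposition 4.2

Constants here depend only on $H$. Assume $X_0=0$, and write $\rho$ also for the density of $X_1$. All balls are closed.

### C.1 A local comparison

Let $\theta=1/(3H)$, and let $\{o_j\}$ be a $\theta$-net of the unit sphere with at most $(3/\theta)^n$ points. Put
$$B_j(x,r)=B(x+ro_j,\theta r),\qquad\rho^*(x,r)=\max_j\min_{B_j(x,r)}\rho .$$
We claim that, for $K\ge K_0(H)$ and $0<r<|x|$,
$$\rho(x)\le e^{-Kn/(4H)}\rho^*(x,r)+\mathbf 1_{\{r^2<Kn\}}\,e^{10HKn}\min_{B(x,2r)}\rho.\tag{14}$$

Let $\sigma$ be the hitting time of $B(x,r)$. On $\{\sigma<1\}$, write $\tau=1-\sigma$ and $k_\sigma(z)=k(\sigma,X_\sigma;1,z)$. Continuity of paths gives $|X_\sigma-x|=r$. The strong Markov property gives $\rho(z)\ge\mathbb E[k_\sigma(z);\sigma<1]$, with equality at $z=x$. By (8):

- If $\tau\le r^2/(Kn)$ and $X_\sigma\in B_j(x,r)$, then $k_\sigma(x)\le e^{2Hn-Kn/(2H)}k_\sigma(z)$ for every $z\in B_j(x,r)$.
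- If $\tau>r^2/(Kn)$, which requires $r^2<Kn$, then $k_\sigma(x)\le e^{2Hn+9HKn}k_\sigma(z)$ for every $z\in B(x,2r)$.

In each case, take $z$ to minimize $\rho$ on the relevant ball. Taking expectations and summing over $j$ proves (14).

### C.2 The Poincaré inequality

Let $\Gamma=(2/\theta)^n$. Let $N_n\le C^n$ bound the overlap in the Besicovitch covering theorem for Euclidean balls [9]. Fix $K=K(H)\ge K_0$ so that $M:=\frac12e^{Kn/(4H)}\ge16N_n\Gamma$. Set $r_0=\sqrt{Kn}$ and $\kappa=\frac12e^{-10HKn}$.

Let $|x|>r_0$. By (14), $\rho^*(x,r_0)\ge2M\rho(x)$, whereas $\rho^*(x,r)\to\rho(x)$ as $r\to0$. Choose $r<r_0$ with $\rho^*(x,r)=M\rho(x)$, and apply (14) again. We obtain $B=B(x,2r)$ and a ball $B'\subset B$ such that
$$|B|/|B'|=\Gamma,\qquad\rho\ge\kappa\rho(x)\text{ on }B,\qquad\rho\ge M\rho(x)\text{ on }B'.$$
For bounded Lipschitz $f$, the Poincaré inequality on a Euclidean ball gives
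$$\int_Bf^2\le2\Gamma\int_{B'}f^2+8\Gamma r_0^2\int_B|\nabla f|^2 .$$

For $i\in\mathbb Z$, cover $\Omega_i=\{|x|>r_0,\ 2^i\le\rho<2^{i+1}\}$ by such balls $B$, centered in $\Omega_i$ and with overlap at most $N_n$. Then
$$\int_{\Omega_i}f^2\rho\le2^{i+1}N_n\Gamma\Big(2\int_{\{\rho\ge M2^i\}}f^2+8r_0^2\int_{\{\rho\ge\kappa2^i\}}|\nabla f|^2\Big).$$
Summing over $i$, and using $\sum_{2^i\le a}2^{i+1}\le4a$, gives
$$\int_{|x|>r_0}f^2\rho\le\tfrac12\int f^2\rho+e^{Cn}\int|\nabla f|^2\rho.$$

On $B(0,r_0)$, (8) gives $e^{-Cn}\le\rho\le e^{Cn}$. Subtract from $f$ its Lebesgue average over this ball. Then $\int_{|x|\le r_0}f^2\rho\le e^{Cn}\int|\nabla f|^2\rho$. Adding the two estimates proves
$$\operatorname{Var}_\rho(f)\le C_P\int|\nabla f|^2\rho,\qquad C_P\le e^{Cn}.$$
By [14, Theorem 1.1], this implies, for every probability density $f$ relative to $\rho$,
$$W_2^2(f\rho,\rho)\le2C_P\int(f-1)^2\rho.\tag{15}$$

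### C.3 Reduction to bounded densities

Separating large and bounded values of the density is an idea of Cattiaux and Guillin [5]. We handle the large values using (14).

Let $\nu=f\rho$ and $\mathcal K=\mathrm{KL}(\nu|\rho)=\int(f\log f-f+1)\rho<\infty$. Elementary bounds on the integrand give
$$\int_{\{f\le e\}}(f-1)^2\rho+\int_{\{f>e\}}f\log f\,\rho\le C\mathcal K.\tag{16}$$
For $i\ge1$, put $r_i^2=K_1(n+i)$, with $K_1=K_1(H)$ large. Move the mass of $\nu$ at each point $x$ with $e^i<f(x)\le e^{i+1}$ as follows.

- If $|x|\le r_i$, redistribute it according to $\rho$.
- If $|x|>r_i$, apply (14) with $K=r_i^2/n$. It gives a ball $B_j(x,r_i)$ on which $\rho\ge e^{r_i^2/(4H)}\rho(x)$. Spread the mass uniformly over the first such ball.

Since $\int|x|^2\rho\le Cn$, (16) bounds the total quadratic cost by $Cn\mathcal K$.

Relative to $\rho$, all moves of the first kind together create a density of at most one. In moves of the second kind at level $i$, a point receives mass only from within distance $2r_i$. These moves therefore create a density of at most $\Gamma e^{i+1-r_i^2/(4H)}\le2^{-i}$.

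The resulting measure has density $\tilde f=f\mathbf 1_{\{f\le e\}}+g$, where $0\le g\le2$ and $\int g\rho=\nu(f>e)$. Hence
$$\int(\tilde f-1)^2\rho\le2\int_{\{f\le e\}}(f-1)^2\rho+6\,\nu(f>e)\le C\mathcal K.$$
By (15) and the triangle inequality, $W_2^2(\nu,\rho)\le C(n+C_P)\mathcal K\le e^{Cn}\mathcal K$. ∎
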